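\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\setlist[enumerate,1]{label=\textbf{\textit{(\roman*)}},topsep=0.2em,itemsep=0.2em}
\setlist[itemize,1]{topsep=0.3em,itemsep=0.2em}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}[example]{Definition}
\newtheorem{theorem}[example]{Theorem}
\newtheorem{proposition}[example]{Proposition}
\newtheorem{corollary}[example]{Corollary}
\newtheorem{lemma}[example]{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\ax}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\LE}{\ensuremath{\mathsf{L}_{E}}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

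\title{Repeating Experiments:\\ The general laws of learning from interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logic of Barbero, Schulz, Vel\'azquez-Quesada and Xie, a single agent intervenes on a finite recursive causal model and reads off a fixed set of observables. The principle of \emph{perfect recall} holds in this logic, and that of \emph{no learning} fails. This paper asks which other principles of the same kind hold. We call a schema a \emph{law} if it is valid over every finite signature, whichever formulas and whichever fixed sequences of interventions are put in for its letters. We show that the laws are governed by walks in a graph of move-to-front lists. For instance, when an experiment is run several times in a row, the second run can teach something but the third cannot. We give a sound and complete axiomatization of the announcement-free laws, and prove that recognising laws is EXPTIME-complete, with or without announcements. Under the usual rules of modal logic, no finite set of laws yields all the others, even if every valid identity between experiments is granted. Without observables, by contrast, the announcement-free laws are finitely axiomatizable and recognising laws is coNP-complete.
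\end{abstract}

\section{Introduction}\label{sec:intro}

Logics of knowledge and action are commonly compared by the general principles they validate. The two best known are \emph{perfect recall} and \emph{no learning} \citep{HMV04,WangCao13}:
\[
\ax{PR}:\ K[a]p\rightarrow[a]Kp, \qquad\qquad \ax{NL}:\ [a]Kp\rightarrow K[a]p .
\]
\citet{BSVX} use these two principles to separate thought experiments from real ones. They add knowledge to the logic of interventions \citep{Halpern00,Pearl09,Briggs12}, and let the agent read some variables, the \emph{observables}, after each intervention. If there are no observables, both principles hold. With observables, \ax{PR} survives and \ax{NL} does not.

This leaves open whether perfect recall is all that can be said about experiments in general. The following variant of their flashlight example suggests that there is more.

\begin{example}\label{ex:torch}
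A flashlight shines ($L{=}1$) exactly when its button is pressed ($P{=}1$), its main switch is on ($M{=}1$) and its battery is charged ($B{=}1$). Initially $P$, $M$ and $B$ are all $0$. An inspector sees every variable except $B$, whose value she does not know. Her routine has three steps: press the button, release it, turn on the main switch. The first run of the routine tells her nothing about the battery. The second tells her that it is empty. A third would tell her nothing new.
\end{example}

\noindent The last observation does not depend on the flashlight. In every model, and for every fixed sequence of interventions $a$, the third consecutive run is no better than a thought experiment:
\begin{equation}\label{eq:third}
[a][a]\big([a]Kp\rightarrow K[a]p\big).
\end{equation}
So a part of \ax{NL} survives. Our goal is to find \emph{all} schemata that hold in the way \ax{PR} and \eqref{eq:third} do. We call them the \emph{laws} of experiments.

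The answer rests on a simple device. Keep a list of the experiments performed so far, ordered by their most recent use. A history of experiments then traces a walk through such lists, and we call the set of edges of this walk its \emph{record}. We prove that one history is always at least as informative as another exactly when its record contains that of the other. Two histories are always interchangeable exactly when they have the same record and the same final list. Over a standard modal base, these two facts axiomatize the announcement-free laws. No finite selection of laws would do: the comparisons of informativeness are not finitely axiomatizable, even over all valid identities between histories.

The corresponding question for public announcement logic, that of its \emph{substitution core}, was raised by \citet{vanBenthem06} and studied by \citet{HHI12,HHI13}. We borrow from the latter the idea of letting propositional letters change their truth value with the stage of an update. Here the actions are schematic too, and the new laws come from the way interventions compose. In the absence of knowledge, composition is simple: a later intervention overrides an earlier one \citep{Briggs12,Makhija26}. \citet{BSVX} keep this principle as an axiom in the presence of observables. We will see that it is then unsound, and in fact holds only in models where \ax{NL} holds. To our knowledge, the laws that take its place have not been described before.

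Section~\ref{sec:models} recalls the semantics and discusses overriding. Section~\ref{sec:laws} introduces laws and records, and characterises the former by means of the latter. Section~\ref{sec:axioms} gives the axiom system and the complexity, and Section~\ref{sec:nfa} shows that no finite system suffices. Section~\ref{sec:variants} treats thought experiments and single interventions, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Causal models with observables}\label{sec:models}

The models and the language are those of \citet{BSVX}. References to that paper are to its extended version.

\para{The structure.} A \emph{signature} consists of finitely many variables, divided into \emph{exogenous} and \emph{endogenous} ones, a finite non-empty range for each variable, and a set $\Ob$ of variables called \emph{observables}. A family $\F$ of \emph{structural functions} computes each endogenous variable from the remaining variables. We always assume that $\F$ is \emph{recursive}, meaning that its dependencies form no cycle. A \emph{valuation} gives each variable a value, and it \emph{complies} with $\F$ if each endogenous variable has the value that its function prescribes. Each choice of exogenous values extends to exactly one complying valuation.

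\begin{definition}[Model]
A \emph{model} is a pair $(\F,\T)$, where $\T$ is a non-empty set of valuations that comply with $\F$ and agree on $\Ob$. A \emph{pointed model} is a triple $(\F,\T,\A)$ with $\A\in\T$.
\end{definition}

\para{Interventions.} An \emph{intervention} $\iota$ assigns values to some variables, exogenous or endogenous. The family $\F_\iota$ arises from $\F$ by making the functions of the endogenous targets constant, with the assigned values. The valuation $\A_\iota$ is the one that complies with $\F_\iota$ and takes its exogenous values from $\iota$ where $\iota$ is defined, and from $\A$ elsewhere. On pointed models,
\[
(\F,\T,\A)_\iota:=\big(\F_\iota,\ \{\B_\iota\mid \B\in\T,\ \B_\iota(\Ob)=\A_\iota(\Ob)\},\ \A_\iota\big).
\]

\para{The language.} \emph{Formulas} are given by
\[
\chi::=Y{=}y\mid\neg\chi\mid\chi\wedge\chi\mid K\chi\mid[\iota]\chi\mid[\chi!]\chi .
\]
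At $(\F,\T,\A)$, the atom $Y{=}y$ is true if $\A(Y)=y$. The formula $K\chi$ is true if $\chi$ is true at $(\F,\T,\B)$ for all $\B\in\T$, and $[\iota]\chi$ is true if $\chi$ is true at $(\F,\T,\A)_\iota$. The formula $[\alpha!]\chi$ is true if $\alpha$ is false or $\chi$ is true at $(\F,\T^\alpha,\A)$, where $\T^\alpha$ consists of the members of $\T$ at which $\alpha$ is true.

\para{Experiments.} An \emph{experiment} is a finite, possibly empty, sequence $\pi$ of interventions. The notations $[\pi]$, $\F_\pi$ and $\A_\pi$ are defined by iteration. The \emph{readings} of $\pi$ at $\A$ are the values of the observables after each of its steps. By induction on $\pi$,
\begin{equation}\label{eq:run}
(\F,\T,\A)_\pi=\big(\F_\pi,\ \{\B_\pi\mid \B\in\T,\ \pi\text{ has the same readings at $\B$ and $\A$}\},\ \A_\pi\big).
\end{equation}
Moreover, $\F_\pi$ and $\A_\pi$ depend on $\pi$ only through the last value that it assigns to each of its targets, since these values fix the new structural functions and the new exogenous values.

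\para{Overriding.} Let $\iota\triangleleft\kappa$ be the intervention that agrees with $\kappa$ on the targets of $\kappa$, and with $\iota$ on the other targets of $\iota$. By the last remark,
\[
\ax{OV}:\quad[\iota][\kappa]\chi\leftrightarrow[\iota\triangleleft\kappa]\chi
\]
is valid when $\chi$ contains no epistemic operators. The axiom system of \citet[Theorem 5.6]{BSVX} contains this principle, under the name $\ax{A_{[][]}}$, and their reduction procedure applies it to epistemic consequents as well. In that generality it is not sound. In Example~\ref{ex:torch}, the formula $[P{=}1,M{=}1][P{=}0]K(B{=}0)$ is true, while $[P{=}0,M{=}1]K(B{=}0)$ is false. We therefore do not rely on that theorem. The conflict with learning is quite general.

\begin{proposition}
If all instances of \ax{OV} are true at all points of a model $(\F,\T)$, then so are all formulas $[\iota]K\chi\rightarrow K[\iota]\chi$.
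\end{proposition}
\begin{proof}
Take $\iota$ and $\A,\B\in\T$. Let $\kappa$ have exactly the endogenous variables as targets, and put $\lambda:=\iota\triangleleft\kappa$. Then $\A_\lambda$ and $\B_\lambda$ agree on $\Ob$. So $[\lambda]\neg K\neg\beta$ is true at $\A$, where $\beta$ is the conjunction of atoms describing $\B_\lambda$. By \ax{OV}, there is $\B'\in\T$ with $\B'_\iota(\Ob)=\A_\iota(\Ob)$ and $\B'_{\iota\kappa}=\B_{\iota\kappa}$. As $\kappa$ changes no exogenous value, $\B'_\iota=\B_\iota$. Hence $\B_\iota(\Ob)=\A_\iota(\Ob)$. Thus $\iota$ leads from every point to the same model $(\F_\iota,\{\B_\iota\mid\B\in\T\})$, and the claim follows.
\end{proof}

\section{Laws and records}\label{sec:laws}

Fix countably many \emph{propositional letters} $p,q,\dots$ and countably many \emph{experiment letters} $a,b,\dots$ A \emph{word} is a finite sequence of experiment letters, and $\eps$ is the empty word.

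\begin{definition}[Schema, law]
\emph{Schemata} are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K\varphi\mid[a]\varphi\mid[\varphi!]\varphi .
\]
We write $[a_1\dots a_n]$ for $[a_1]\cdots[a_n]$. An \emph{instantiation} $f$ over a signature sends propositional letters to formulas and experiment letters to experiments. It turns each word $\sigma$ into an experiment $f(\sigma)$ and each schema $\varphi$ into a formula $f(\varphi)$. A schema is a \emph{law} if all its instances, over all signatures, are true at all pointed models.
\end{definition}

\noindent The laws are closed under \emph{substitution}, both of schemata for propositional letters and of words for experiment letters. Substitutions of the second kind are denoted by $\theta$.

\para{Records.} A \emph{list} is a word without repeated letters. The list $\ell(\sigma)$ of a word $\sigma$ is obtained by keeping only the last occurrence of each letter. The \emph{list graph} has the lists as vertices and, for each list $s$ and letter $a$, an edge $(s,a)$ from $s$ to $\ell(sa)$. Reading $\sigma$ from left to right traces a walk from $\eps$ to $\ell(\sigma)$.

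\begin{definition}[Record]
The \emph{record} of $\sigma$ is the set of edges of its walk:
\[
\rec(\sigma):=\{(\ell(\rho),a)\mid\rho a\text{ is a prefix of }\sigma\}.
\]
We write $\tau\preceq\sigma$ if $\rec(\tau)\subseteq\rec(\sigma)$. We write $\tau\equiv\sigma$ if $\rec(\tau)=\rec(\sigma)$ and $\ell(\tau)=\ell(\sigma)$.\footnote{These notions are familiar in semigroup theory. The lists form the free right regular band with an identity, and the list graph describes the move-to-front rule, with the front on the right \citep[cf.][]{Brown00}. Comparing walks by their endpoints and their sets of edges is the standard description of a semidirect product with semilattices \citep[Chapter 10]{Almeida94}.}
\end{definition}

\noindent For example, $aaa\equiv aa\not\equiv a$. Also $ab\preceq aab$, although $ab$ is not a prefix of $aab$, whereas $b\not\preceq ab$. Clearly $\sigma\preceq\sigma a$, and $\tau\equiv\sigma$ implies $\tau a\equiv\sigma a$.

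\begin{lemma}\label{lem:subst}
Let $\eta$ be a word and $\theta$ a substitution of words for letters. Then $\ell(\eta\,\theta(\sigma))=\ell(\eta\,\theta(\ell(\sigma)))$. If $\tau\preceq\sigma$, then $\eta\,\theta(\tau)\preceq\eta\,\theta(\sigma)$, and likewise for $\equiv$.
\end{lemma}
\begin{proof}
Deleting a non-final occurrence of a letter from $\sigma$ deletes only non-final occurrences from $\eta\,\theta(\sigma)$. This gives the equation. So the set of edges traversed while reading $\theta(a)$ after $\eta\,\theta(\rho)$ depends only on $(\ell(\rho),a)$. The record of $\eta\,\theta(\sigma)$ is the union of $\rec(\eta)$ and these sets, taken over the edges in $\rec(\sigma)$. The other claims follow.
\end{proof}

\para{A semantics for schemata.} The next definition leaves out all causal structure. It retains only that a larger record brings at least as much information, and that equivalent words lead to the same situation.

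\begin{definition}[Information model]\label{def:info}
Let $\Omega$ be a finite set of experiment letters. An \emph{information model} over $\Omega$ has a finite non-empty set $T$ of \emph{states} and, for each word $\sigma$ over $\Omega$, an equivalence relation $\approx_\sigma$ on $T$. We require that ${\approx_\eps}=T\times T$ and that
\begin{equation}\tag{Mon}\label{eq:mon}
\tau\preceq\sigma\quad\text{implies}\quad{\approx_\sigma}\subseteq{\approx_\tau}.
\end{equation}
Write $T_\sigma(t)$ for the $\approx_\sigma$-class of $t$. A \emph{stage} is a triple $(\sigma,S,t)$ with $t\in S\subseteq T_\sigma(t)$. The stages $(\eps,T,t)$ are \emph{initial}. Finally, the model has an \emph{interpretation} $I$. It assigns to each $p$ a set of stages $I(p)$ that is \emph{invariant}: if $(\sigma,S,t)\in I(p)$ and $\tau\equiv\sigma$, then $(\tau,S,t)\in I(p)$. Truth is defined by the Boolean clauses and
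\begin{center}
\begin{tabular}{l@{\quad iff\quad}l}
$(\sigma,S,t)\models p$ & $(\sigma,S,t)\in I(p)$,\\
$(\sigma,S,t)\models K\varphi$ & $(\sigma,S,t')\models\varphi$ for all $t'\in S$,\\
$(\sigma,S,t)\models[a]\varphi$ & $(\sigma a,\,S\cap T_{\sigma a}(t),\,t)\models\varphi$,\\
$(\sigma,S,t)\models[\alpha!]\varphi$ & $t\in S^\alpha$ implies $(\sigma,S^\alpha,t)\models\varphi$,
\end{tabular}
\end{center}
where $S^\alpha:=\{t'\in S\mid(\sigma,S,t')\models\alpha\}$.
\end{definition}

\noindent By induction, the set of stages at which a schema is true is invariant. We abbreviate the stage $(\sigma,T_\sigma(t),t)$ to $(\sigma,t)$. Without announcements, only such stages are reached from initial ones.

\begin{theorem}[Representation]\label{thm:rep}
Let $\varphi$ be a schema whose experiment letters lie in the finite set $\Omega$. The following are equivalent.
\begin{enumerate}
\item $\varphi$ is a law.
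\item $\varphi$ is true at all initial stages of all information models over $\Omega$.
\item The instances of $\varphi$ are valid over all signatures in which every variable is binary and there is just one endogenous variable, which is the only observable.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rep}.\end{proof}

\noindent The theorem tells us when two histories are interchangeable, when one is at least as informative as another, and where no learning still holds.

\begin{corollary}\label{cor:three}
Let $\sigma,\tau,\rho$ be words.
\begin{enumerate}
\item $[\tau]p\leftrightarrow[\sigma]p$ is a law iff $\tau\equiv\sigma$.
\item $K([\tau]p\rightarrow[\sigma]q)\rightarrow([\tau]Kp\rightarrow[\sigma]Kq)$ is a law iff $\tau\preceq\sigma$.
\item $[\sigma]\big([\rho]Kp\rightarrow K[\rho]p\big)$ is a law iff $\sigma\rho\preceq\sigma$.
\end{enumerate}
\end{corollary}
\begin{proof}
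The conditions are sufficient by invariance and \eqref{eq:mon}; in \textit{(iii)} they give ${\approx_{\sigma\rho}}={\approx_\sigma}$. For necessity in \textit{(i)}, take a single state and make $p$ true exactly at the words equivalent to $\sigma$. For \textit{(ii)} and \textit{(iii)}, let $T=\{0,1\}$. Let $\approx_\eta$ be total if $\eta\preceq\sigma$, and the identity otherwise. Make $p$ and $q$ true exactly at the stages with last entry $0$. If the condition fails, the schema is false at $(\eps,0)$.
\end{proof}

\noindent Taking $\sigma=aa$ and $\rho=a$ in \textit{(iii)} gives \eqref{eq:third}. More generally, call the $i$-th step of a word $a_1\dots a_n$ \emph{instructive} if no learning can fail there, that is, if $[a_1\dots a_{i-1}]([a_i]Kp\rightarrow K[a_i]p)$ is not a law. With a finite repertoire of experiments, the number of such steps is bounded independently of the system under study.

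\begin{corollary}
A word over $k$ experiment letters has at most $(k+1)!+k-1$ instructive steps. Some word of exactly this length has only instructive steps.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:three}, a step is instructive iff it traverses a new edge. A walk uses at most $k$ edges that lengthen the list. For each $j\geq1$, all its lists of length $j$ consist of the same $j$ letters. The lists on these letters span a subgraph with $j!$ vertices and $j\cdot j!$ edges. This gives the bound $k+\sum_{j=1}^k j\cdot j!=(k+1)!+k-1$.

In each of these subgraphs, every vertex has $j$ outgoing edges. It also has $j$ incoming edges, because its last letter can have come from any of $j$ positions. The subgraph is strongly connected, because reading one of its lists $s$ leads from any of its vertices to $s$. So it has an Euler circuit. Adding one letter at a time, and following an Euler circuit after each addition, attains the bound.
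\end{proof}

\section{Axiom system}\label{sec:axioms}

Table~\ref{tab:axioms} shows a system \LE\ for announcement-free schemata. Its first three blocks say that $K$ is an S5 modality and that experiments are deterministic and always executable. Axiom \ax{ID} lists the identities between histories. The \emph{transfer} axiom \ax{TR} concerns several histories $\tau_i$ whose records are contained in that of $\sigma$. Suppose the agent knows in advance that certain outcomes of the $\tau_i$ together guarantee an outcome of $\sigma$, and that each $\tau_i$ would let her know its own outcome. Then $\sigma$ will let her know the guaranteed one. Perfect recall follows from the case $n=1$, $\tau_1=\eps$, $\varphi_1=[\sigma]\psi$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\toprule
\ax{P} & all instances of propositional tautologies\\
\ax{MP} & from $\varphi$ and $\varphi\rightarrow\psi$ infer $\psi$\\
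\midrule
\ax{K} & $K(\varphi\rightarrow\psi)\rightarrow(K\varphi\rightarrow K\psi)$\\
\ax{T}, \ax{4}, \ax{5} & $K\varphi\rightarrow\varphi$,\qquad $K\varphi\rightarrow KK\varphi$,\qquad $\neg K\varphi\rightarrow K\neg K\varphi$\\
\ax{N_K} & from $\varphi$ infer $K\varphi$\\
\midrule
\ax{K_a} & $[a](\varphi\rightarrow\psi)\rightarrow([a]\varphi\rightarrow[a]\psi)$\\
\ax{A_\neg} & $[a]\neg\varphi\leftrightarrow\neg[a]\varphi$\\
\ax{N_a} & from $\varphi$ infer $[a]\varphi$\\
\midrule
\ax{ID} & $[\tau]\varphi\leftrightarrow[\sigma]\varphi$,\quad for $\tau\equiv\sigma$\\
\ax{TR} & $K\big(\bigwedge_{i=1}^n[\tau_i]\varphi_i\rightarrow[\sigma]\psi\big)\rightarrow\big(\bigwedge_{i=1}^n[\tau_i]K\varphi_i\rightarrow[\sigma]K\psi\big)$,\\
 & \quad for $n\geq0$ and $\tau_1,\dots,\tau_n\preceq\sigma$\\
\bottomrule
\end{tabular}
\caption{Axiom system \LE, for the announcement-free laws.}\label{tab:axioms}
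\end{table}

\begin{theorem}[Axiom system for the laws]\label{thm:complete}
An announcement-free schema is a law if and only if it is derivable in \LE.
\end{theorem}
\begin{proof}See Appendix~\ref{app:complete}.\end{proof}

\para{Adding announcements.} Announcements cannot be removed from schemata by the usual reduction axioms, because a propositional letter may stand for an epistemic formula. They can, however, be simulated with the help of fresh letters.

\begin{theorem}[Reduction and complexity]\label{thm:exptime}\leavevmode
\begin{enumerate}
\item From any schema one can compute, in polynomial time, an announcement-free schema that is a law iff the given one is.
\item Deciding whether a schema is a law is EXPTIME-complete. It is EXPTIME-hard already for announcement-free schemata with two experiment letters.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exptime}.\end{proof}

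\section{Limitations: No finite system suffices}\label{sec:nfa}

Both \ax{ID} and \ax{TR} have side conditions, and so stand for infinitely many schemata. One might hope that substitution generates them from a few. For identities between words this is a finite basis problem, of a kind well studied for semigroups \citep{Perkins69,Sapir87}. We show that there is a separate obstacle on the epistemic side, which remains when all the identities are given for free.

By the \emph{usual rules} we mean modus ponens, necessitation for $K$, $[a]$ and $[\alpha!]$, replacement of equivalents, and the two kinds of substitution. For $m\geq2$, take distinct letters $a_1,\dots,a_m,b,c$ and put
\[
u:=a_1a_2\dots a_m\,b,\qquad\qquad x:=a_1b\,a_2b\dots a_mb .
\]
Since $\ell(ux)=u$, the word $x$ is a detour that returns to its starting point. Hence $uc\preceq uxc$, and by Corollary~\ref{cor:three} the following is a law:
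\[
\lambda_m:\quad K([uc]p\rightarrow[uxc]q)\rightarrow([uc]Kp\rightarrow[uxc]Kq).
\]
The words $u$ and $x$ have no long segment in common. For this reason, a law with few letters cannot recognise $x$ as a detour, whatever words are substituted for those letters.

\begin{theorem}[No finite axiomatization]\label{thm:nfa}
Let $m\geq2$. The law $\lambda_m$ cannot be derived by the usual rules from the instances of \ax{ID} together with all laws that have fewer than $m$ experiment letters. This holds even if announcements are allowed in the derivation. In particular, neither the laws nor the announcement-free laws are finitely axiomatizable by these rules.
\end{theorem}
\begin{proof}See Appendix~\ref{app:nfa}.\end{proof}

\section{Thought experiments and single interventions}\label{sec:variants}

Two restrictions on instantiations deserve a separate statement. A \emph{law of thought experiments} is a schema whose instances are valid over all signatures with $\Ob=\emptyset$. This is the semantics without observables of \citet{BSVX}. A \emph{law of single interventions} is a schema whose instances are valid whenever each experiment letter stands for one intervention, the signature being arbitrary. Both cases are covered by changing the notion of record.

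\begin{theorem}\label{thm:variants}\leavevmode
\begin{enumerate}
\item The announcement-free laws of thought experiments are axiomatized by the first three blocks of Table~\ref{tab:axioms}, together with the substitution instances of
\[
[a]Kp\leftrightarrow K[a]p\qquad\text{and}\qquad[aba]p\leftrightarrow[ba]p .
\]
Recognising laws of thought experiments is coNP-complete, with or without announcements.
\item Redefine $\rec(\sigma)$ as $\{\ell(\rho)\mid\rho\text{ is a non-empty prefix of }\sigma\}$, and redefine $\preceq$ and $\equiv$ accordingly. Then the equivalence of \textit{(i)} and \textit{(ii)} in Theorem~\ref{thm:rep}, Corollary~\ref{cor:three}, and Theorems~\ref{thm:complete} and~\ref{thm:exptime} hold for the laws of single interventions.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:variants}.\end{proof}

\noindent So for single interventions the vertices of the walk take over the role of its edges. For example, $[aa]p\leftrightarrow[a]p$ and $[ababa]p\leftrightarrow[aba]p$ are laws of single interventions, while $[aba]p\leftrightarrow[ba]p$ is not.

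\section{Conclusions}\label{sec:conclusion}

We have determined the general laws of the logic of observing interventions. Perfect recall turns out to be the simplest case of a transfer principle, and no learning survives exactly at those steps that retrace an edge of the list graph. Observables make a large difference at this level. Two schemata suffice for the announcement-free laws of thought experiments over the standard modal base. Once a single binary variable can be observed, and the number of unobserved variables is unrestricted, no finite number of schemata suffices.

Several questions remain. Theorem~\ref{thm:nfa} concerns the usual rules, and we do not know whether finitely many additional rules would give a finite system. Announcements were handled by a reduction, and a direct calculus for them is still missing. Finally, our experiments are fixed in advance and are seen by one agent. It would be natural to ask for the laws when interventions may depend on earlier readings, or when several agents observe different variables.

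\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

That \textit{(i)} implies \textit{(iii)} is trivial.

\para{From \textit{(ii)} to \textit{(i)}.} Take a model $(\F,\T)$ and an instantiation $f$. We build an information model with $T:=\T$. Put $\A\approx_\sigma\B$ if $f(\sigma)$ has the same readings at $\A$ and $\B$.

The experiments $f(\rho)$ and $f(\ell(\rho))$ have the same targets and assign the same last value to each. So $\F_{f(\rho)}$ and $\A_{f(\rho)}$ depend on $\rho$ only through $\ell(\rho)$. Consequently, the readings obtained from $\A$ while $f(a)$ is run after $f(\rho)$ depend only on $\A$ and the edge $(\ell(\rho),a)$. Thus $\A\approx_\sigma\B$ iff $\A$ and $\B$ give the same readings on every edge in $\rec(\sigma)$. This proves \eqref{eq:mon}, and $\approx_\eps$ is total.

Define the \emph{image} of a stage $(\sigma,S,\A)$ to be
\[
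\big(\F_{f(\sigma)},\ \{\B_{f(\sigma)}\mid\B\in S\},\ \A_{f(\sigma)}\big).
\]
This is a pointed model: its valuations agree on $\Ob$, because the members of $S$ have the same last reading or $f(\sigma)$ is empty. It depends on $\sigma$ only through $\ell(\sigma)$. So we obtain an invariant interpretation by letting $I(p)$ consist of the stages whose image satisfies $f(p)$.

By induction, a stage satisfies a schema $\psi$ iff its image satisfies $f(\psi)$. For $K$, moving the point of the image of $(\sigma,S,\A)$ yields exactly the images of the stages $(\sigma,S,\B)$ with $\B\in S$. For $[a]$, equation \eqref{eq:run} shows that $f(a)$ turns the image of $(\sigma,S,\A)$ into that of $(\sigma a,S\cap T_{\sigma a}(\A),\A)$. For $[\alpha!]$, the induction hypothesis shows that $f(\alpha)$ is true at the image iff $\A\in S^\alpha$, and that announcing it then yields the image of $(\sigma,S^\alpha,\A)$. Since the image of $(\eps,T,\A)$ is $(\F,\T,\A)$, condition \textit{(ii)} makes $f(\varphi)$ true there.

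\para{From \textit{(iii)} to \textit{(ii)}.} Take an information model over $\Omega$. We reproduce it inside a causal model of the special form.

\para{\textit{Step 1: distributing the information over the edges.}} We use the additive secret sharing scheme for monotone access structures \citep{ISN89,BL90}. Identify $T$ with a subset of the group $H=(\mathbb Z/2\mathbb Z)^h$, for some $h\geq1$. Let $E$ be the finite set of edges of the list graph over $\Omega$, and let $\mathcal R$ be the finite set of non-empty records. For $r=\rec(\sigma)\in\mathcal R$, let $c_r:T\to H$ send each state to a fixed representative of its $\approx_\sigma$-class. By \eqref{eq:mon}, that class depends only on $r$ and the state.

A \emph{hidden state} $\omega$ \emph{over} $t\in T$ consists of $t$, an arbitrary bit $g_e$ for each $e\in E$, and elements $y_{r,e}\in H$ for $r\in\mathcal R$ and $e\in r$, such that
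\[
\sum_{e\in r}y_{r,e}=c_r(t)\qquad\text{for all }r\in\mathcal R .
\]
There is a hidden state over every $t$. The \emph{page} of $\omega$ at $e$ is the bit string formed by $g_e$ followed by the $y_{r,e}$ with $e\in r$, in a fixed order. Pad all pages with zeros to a common length $N$. Write $\omega\sim_\sigma\omega'$ if $\omega$ and $\omega'$ have the same page at every $e\in\rec(\sigma)$.

\begin{lemma}\label{lem:shares}
Let $\omega$ be over $t$. There is some $\omega'\sim_\sigma\omega$ over $t'$ if and only if $t'\approx_\sigma t$. In that case the bits $g_e$ of $\omega'$ with $e\notin\rec(\sigma)$ can be chosen freely.
\end{lemma}
\begin{proof}
Suppose that $\omega'$ exists. If $\sigma=\eps$, then $t'\approx_\sigma t$ trivially. Otherwise, summing the shares for $r=\rec(\sigma)$ gives $c_r(t')=c_r(t)$, as required.

Conversely, let $t'\approx_\sigma t$, and replace $t$ by $t'$ in $\omega$. For $r\subseteq\rec(\sigma)$ the equation for $r$ still holds, by \eqref{eq:mon}. For each other $r$, choose an edge $e\in r\setminus\rec(\sigma)$ and adjust $y_{r,e}$ to restore the equation. No page in $\rec(\sigma)$ has changed. The bits $g_e$ occur in no equation.
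\end{proof}

\para{\textit{Step 2: the causal model.}} All variables are binary. The exogenous ones are:
\begin{itemize}
\item a tuple $\vec Z$ of length $h$, which holds a state;
\item $D_{e,j}$ for $e\in E$ and $1\leq j\leq N$, which hold the pages, so that $D_{e,1}$ holds $g_e$;
\item $C_{ab}$ for $a,b\in\Omega$, which hold a list;
\item \emph{probes} $Q_{a,j}$ for $a\in\Omega$ and $1\leq j\leq N$.
\end{itemize}
A list $s$ is coded by setting $C_{ab}=1$ iff $a$ occurs in $s$ and $b$ does not occur strictly to the right of $a$. Distinct lists have distinct codes. Let $\kappa_a$ be the intervention that sets $C_{ab}$ to $1$ for all $b$, and $C_{ba}$ to $0$ for all $b\neq a$. It turns the code of $s$ into that of $\ell(sa)$.

The only endogenous variable, and the only observable, is $L$. If $Q_{a,j}$ is the only probe with value $1$ and the $C$'s code a list $s$, then $L$ takes the value of $D_{(s,a),j}$. In all other cases $L$ is $0$. Let $f(a)$ be the experiment
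\[
(Q_{a,1}{=}1)\,(Q_{a,1}{=}0)\ \cdots\ (Q_{a,N}{=}1)\,(Q_{a,N}{=}0)\ \kappa_a .
\]
It has only exogenous targets, so it leaves the structural function unchanged.

Let $\langle\sigma,\omega\rangle$ be the valuation that holds the state and the pages of $\omega$, codes $\ell(\sigma)$, and gives all probes and $L$ the value $0$. The experiment $f(a)$ takes $\langle\sigma,\omega\rangle$ to $\langle\sigma a,\omega\rangle$. Its readings are the bits of the page at $(\ell(\sigma),a)$, interspersed with zeros. For a stage $(\sigma,S,t)$ and $\omega$ over $t$, let $\mathcal M(\sigma,S,\omega)$ be the pointed model with point $\langle\sigma,\omega\rangle$ and set of valuations
\[
\{\langle\sigma,\omega'\rangle\mid\omega'\sim_\sigma\omega,\ \omega'\text{ is over a member of }S\}.
\]
Lemma~\ref{lem:shares} and equation \eqref{eq:run} give three facts.
\begin{itemize}
\item[(a)] The values of $\vec Z$ in this set are exactly the members of $S$. Moving the point to $\langle\sigma,\omega'\rangle$ yields $\mathcal M(\sigma,S,\omega')$.
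\item[(b)] $D_{e,1}$ is constant in this set iff $e\in\rec(\sigma)$.
\item[(c)] $f(a)$ turns $\mathcal M(\sigma,S,\omega)$ into $\mathcal M(\sigma a,S\cap T_{\sigma a}(t),\omega)$.
\end{itemize}

\para{\textit{Step 3: the propositional letters.}} For a stage $(\sigma,S,t)$, let $\delta_{\sigma,S,t}$ be the conjunction of the following formulas:
\begin{itemize}
\item $\vec Z{=}t$, and the atoms saying that the $C$'s code $\ell(\sigma)$;
\item $\neg K\neg(\vec Z{=}t')$ for $t'\in S$, and its negation for $t'\in T\setminus S$;
\item $K(D_{e,1}{=}0)\vee K(D_{e,1}{=}1)$ for $e\in\rec(\sigma)$, and its negation for the other $e\in E$.
\end{itemize}
By (a) and (b), $\mathcal M(\sigma',S',\omega')$ satisfies $\delta_{\sigma,S,t}$ iff $\sigma'\equiv\sigma$, $S'=S$, and $\omega'$ is over $t$. There are only finitely many of these formulas. Let $f(p)$ be the disjunction of those that belong to stages in $I(p)$, or a contradiction if there are none.

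We claim that for every stage $(\sigma,S,t)$, every $\omega$ over $t$ and every schema $\psi$ over $\Omega$,
\[
(\sigma,S,t)\models\psi\quad\text{iff}\quad\mathcal M(\sigma,S,\omega)\models f(\psi).
\]
The proof is by induction on $\psi$. For letters, use the invariance of $I$. The case of $K$ follows from (a), and that of $[a]$ from (c). For $[\alpha!]$, (a) and the induction hypothesis show that $f(\alpha)$ is true at exactly those valuations whose state lies in $S^\alpha$. So it is true at the point iff $t\in S^\alpha$, and announcing it then yields $\mathcal M(\sigma,S^\alpha,\omega)$.

By \textit{(iii)}, each $\mathcal M(\eps,T,\omega)$ satisfies $f(\varphi)$. Hence each initial stage satisfies $\varphi$.\qed

\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

\para{Soundness.} The axioms in the first three blocks are laws and the rules preserve laws, because $K$ quantifies over $\T$ and each experiment is a total function on pointed models. For \ax{ID} and \ax{TR} we use Theorem~\ref{thm:rep}. The former holds by invariance. For the latter, suppose that both antecedents hold at $(\eps,t)$, and let $t'\approx_\sigma t$. By \eqref{eq:mon}, $t'\approx_{\tau_i}t$ for every $i$. So $(\tau_i,t')\models\varphi_i$ for every $i$, and the first antecedent gives $(\sigma,t')\models\psi$.

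\para{Completeness.} Call a schema \emph{satisfiable} if it is true at an initial stage of some information model. By Theorem~\ref{thm:rep}, it suffices to show that consistent schemata are satisfiable.

Fix an announcement-free schema $\varphi$. Let $\Sigma$ be the set of pairs $(\sigma,\psi)$ such that $\psi$ has an occurrence in $\varphi$ for which the enclosing experiment modalities, read from the outside in, spell $\sigma$. The size of $\Sigma$ is at most the length of $\varphi$. A \emph{type} is a set $t\subseteq\Sigma$ that satisfies the following conditions, whenever the pairs mentioned lie in $\Sigma$:
\begin{itemize}
\item $(\sigma,\neg\psi)\in t$ iff $(\sigma,\psi)\notin t$;
\item $(\sigma,\psi\wedge\psi')\in t$ iff $(\sigma,\psi)\in t$ and $(\sigma,\psi')\in t$;
\item $(\sigma,[a]\psi)\in t$ iff $(\sigma a,\psi)\in t$;
\item $(\sigma,K\psi)\in t$ implies $(\sigma,\psi)\in t$;
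\item $(\sigma,p)\in t$ iff $(\tau,p)\in t$, for $\tau\equiv\sigma$.
\end{itemize}
For types $t,t'$, put $t\approx_\sigma t'$ if they contain the same pairs of the form $(\tau,K\chi)$ with $\tau\preceq\sigma$. These equivalence relations satisfy \eqref{eq:mon}. A set of types is \emph{saturated} if, for each of its members $t$ and each $(\sigma,K\psi)\in\Sigma\setminus t$, it contains a \emph{witness}: a type $t'\approx_\sigma t$ with $(\sigma,\psi)\notin t'$. The next lemma completes the proof.

\begin{lemma}\label{lem:types}
The following are equivalent: (a) $\varphi$ is \LE-consistent; (b) some saturated set has a member containing $(\eps,\varphi)$; (c) $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
(a) implies (b). For a maximal consistent set $\Delta$, put $t_\Delta:=\{(\sigma,\psi)\in\Sigma\mid[\sigma]\psi\in\Delta\}$. This is a type, by \ax{T}, \ax{ID} and the fact that $[\sigma]$ is normal and commutes with the Boolean connectives. Some $t_\Delta$ contains $(\eps,\varphi)$. We show that the set of all $t_\Delta$ is saturated.

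Let $(\sigma,K\psi)\in\Sigma\setminus t_\Delta$. Enumerate as $(\tau_i,K\chi_i)$ the pairs of that form in $\Sigma$ with $\tau_i\preceq\sigma$. Choose $\varphi_i\in\{K\chi_i,\neg K\chi_i\}$ so that $[\tau_i]\varphi_i\in\Delta$. By \ax{4} and \ax{5}, also $[\tau_i]K\varphi_i\in\Delta$. If $\bigwedge_i[\tau_i]\varphi_i\rightarrow[\sigma]\psi$ were derivable, then \ax{N_K} and \ax{TR} would give $[\sigma]K\psi\in\Delta$, which is not so. Hence some maximal consistent set $\Delta'$ contains all the $[\tau_i]\varphi_i$ and $\neg[\sigma]\psi$. Its type is a witness.

(b) implies (c). Let $t_0$ be the given member, and let $T$ be its $\approx_\eps$-class in the saturated set. Since ${\approx_\sigma}\subseteq{\approx_\eps}$, the set $T$ is still saturated. Let $(\sigma,S,t)\in I(p)$ iff $(\tau,p)\in t$ for some $\tau\equiv\sigma$. This defines an information model. By induction on $\psi$, for $(\sigma,\psi)\in\Sigma$ and $t\in T$,
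\[
(\sigma,t)\models\psi\quad\text{iff}\quad(\sigma,\psi)\in t .
\]
Only the case of $K$ is not immediate from the definition of a type. If $(\sigma,K\psi)\in t$ and $t'\approx_\sigma t$, then $t'$ contains $(\sigma,K\psi)$ and hence $(\sigma,\psi)$. If $(\sigma,K\psi)\notin t$, use a witness. In particular $(\eps,t_0)\models\varphi$.

(c) implies (a) by soundness and Theorem~\ref{thm:rep}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exptime}}\label{app:exptime}

A schema is a law iff its negation is not satisfiable, so we may work with satisfiability.

\para{Removing announcements.} Fix a schema $\varphi$. The \emph{context} of an occurrence of a subschema is the sequence of the experiment letters and announced schemata in whose scope it lies, from the outside in. Thus, if $[\alpha!]\psi$ has context $c$, then $\alpha$ has context $c$ and $\psi$ has context $c\alpha$. Let $\bar c$ be the word left when the announcements are dropped from $c$. For each context $c$ in $\varphi$, take a fresh letter $r_c$ and, for each propositional letter $p$ of $\varphi$, a fresh letter $p_c$. For $\psi$ occurring with context $c$, define $\psi^c$ so that it commutes with the Boolean connectives and
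\[
\begin{aligned}
p^c&:=p_c, &\qquad (K\psi)^c&:=K(r_c\rightarrow\psi^c),\\
([a]\psi)^c&:=[a]\psi^{ca}, & ([\alpha!]\psi)^c&:=\alpha^c\rightarrow\psi^{c\alpha}.
\end{aligned}
\]
Let $\mathit{Def}$ be the conjunction of the following schemata, taken over the contexts and the propositional letters of $\varphi$:
\begin{itemize}
\item[(d1)] $r_\eps$ \ and \ $[\bar c](r_c\leftrightarrow[a]r_{ca})$;
\item[(d2)] $[\bar c]\big(r_{c\alpha}\leftrightarrow(r_c\wedge\alpha^c)\big)$;
\item[(d3)] $[\bar c]\big((r_c\wedge K(r_c\leftrightarrow r_d))\rightarrow(p_c\leftrightarrow p_d)\big)$, \ for $\bar c\equiv\bar d$.
\end{itemize}
The schema $\varphi^*:=K\mathit{Def}\wedge\varphi^\eps$ is announcement-free and computable in polynomial time. We show that it is satisfiable iff $\varphi$ is. In both directions we keep $T$ and the relations $\approx_\sigma$, and we interpret the missing letters.

Suppose that both the old and the fresh letters are interpreted. Put $X_c:=\{t\mid(\bar c,t)\models r_c\}$ and $S_c(t):=X_c\cap T_{\bar c}(t)$. Consider the statement
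\begin{equation}\label{eq:dagger}
(\bar c,S_c(t),t)\models\psi\quad\text{iff}\quad(\bar c,t)\models\psi^c\qquad\text{for all }t\in X_c .
\end{equation}
It holds for every $\psi$ occurring with context $c$, under three conditions:
\begin{itemize}
\item[(A)] it holds for propositional letters;
\item[(B)] $X_\eps=T$ and $X_{ca}=X_c$;
\item[(C)] $X_{c\alpha}$ is the set of $t\in X_c$ that satisfy the left side of \eqref{eq:dagger} for $\alpha$, or else the set of those that satisfy the right side.
\end{itemize}
This is shown by induction on $\psi$. For $K$, note that $S_c(t')=S_c(t)$ for $t'\in S_c(t)$. For $[a]$, condition (B) gives $S_c(t)\cap T_{\bar ca}(t)=S_{ca}(t)$. For $[\alpha!]$, the induction hypothesis makes the two sets in (C) equal, and $S_c(t)^\alpha=S_{c\alpha}(t)$. For $c=\eps$, statement \eqref{eq:dagger} says that $\varphi$ and $\varphi^\eps$ are true at the same initial stages.

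Suppose that $\varphi$ is satisfiable. Define sets $X_c$ by recursion on $c$, using (B) and the first alternative of (C). Make $r_c$ true at the stages whose last entry lies in $X_c$. Make $p_c$ true at the stages whose last entry $t$ lies in $X_c$ and satisfies $(\bar c,S_c(t),t)\in I(p)$. Then (A)--(C) hold, and hence so do \eqref{eq:dagger}, (d1) and (d2). The antecedent of (d3) says that $t\in S_c(t)=S_d(t)$, so (d3) follows from the invariance of $I(p)$. Thus $\varphi^*$ is satisfiable.

Conversely, suppose that $\varphi^*$ is satisfiable. Then (d1) gives (B), and (d2) gives the second alternative of (C). Put
\[
I(p):=\{(\sigma,S_d(t),t)\mid d\text{ a context},\ \sigma\equiv\bar d,\ t\in X_d,\ (\bar d,t)\models p_d\}.
\]
This set is invariant. Let $t\in X_c$. If $(\bar c,t)\models p_c$, then $(\bar c,S_c(t),t)\in I(p)$ by definition. If $(\bar c,S_c(t),t)\in I(p)$, there is $d$ with $\bar d\equiv\bar c$, $S_d(t)=S_c(t)$ and $(\bar d,t)\models p_d$. By invariance, $p_d$ and the antecedent of (d3) hold at $(\bar c,t)$, and therefore so does $p_c$. This proves (A), so $\varphi$ is satisfiable. Part \textit{(i)} follows: $\varphi$ is a law iff $\neg(\neg\varphi)^*$ is.

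\para{Upper bound.} We may now assume that $\varphi$ is announcement-free, and eliminate types in the manner of \citet{Pratt79}. There are exponentially many types, and $\preceq$ and $\equiv$ are decidable in polynomial time. Start with all types, and repeatedly delete any type that lacks a witness among the remaining ones. What is left is the largest saturated set. By Lemma~\ref{lem:types}, $\varphi$ is satisfiable iff one of its members contains $(\eps,\varphi)$.

\para{Lower bound.} The following problem is EXPTIME-complete (\citealp{Spaan93}, building on \citealp{FL79}): given formulas $\gamma,\delta$ of the basic modal language, is there a Kripke model in which $\gamma$ is true everywhere and $\delta$ somewhere? By filtration, such a model can be taken to be finite.

Take a propositional letter $z$, a letter $q_\psi$ for each subformula $\psi$ of $\gamma$ or $\delta$, and a letter $r_\psi$ for each subformula $\Box\psi$. Let $\xi$ be the conjunction of $p\leftrightarrow[a]p$ and $p\leftrightarrow[b]p$ for all these letters $p$, and of
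\[
\begin{aligned}
q_{\neg\psi}&\leftrightarrow\neg q_\psi, &\qquad q_{\Box\psi}&\leftrightarrow[a]K(\neg z\rightarrow r_\psi),\\
q_{\psi\wedge\psi'}&\leftrightarrow(q_\psi\wedge q_{\psi'}), & r_\psi&\leftrightarrow[b]K(z\rightarrow q_\psi)
\end{aligned}
\]
for the relevant subformulas. Put $\Phi:=K\xi\wedge K(z\rightarrow q_\gamma)\wedge z\wedge q_\delta$.

Suppose that $\xi$ holds at all initial stages of an information model. Let $W:=\{t\mid(\eps,t)\models z\}$. For $w,v\in W$, put $wRv$ iff $w\approx_a t\approx_b v$ for some $t\notin W$. Make an atom $p$ true at $w$ iff $(\eps,w)\models q_p$. By induction, each subformula $\psi$ is true at $w$ in this Kripke model iff $(\eps,w)\models q_\psi$. So the answer to the problem is positive if $\Phi$ is satisfiable.

Conversely, take a finite Kripke model on a frame $(W,R)$ that gives a positive answer. Let $T$ be the disjoint union of $W$ and $R$. The classes of $\approx_a$ consist of a world together with its outgoing arrows, and those of $\approx_b$ of a world together with its incoming arrows. For longer words, use the relation of the first letter. Condition \eqref{eq:mon} holds, because non-empty words $\tau\preceq\sigma$ begin with the same letter. Let the truth of letters depend only on the last entry of a stage. Make $z$ true on $W$, and $q_p$ true at the worlds where the atom $p$ is. Define the remaining letters recursively by the displayed equivalences. Then $\xi$ holds at all initial stages, and the previous paragraph returns the given Kripke model. Hence $\Phi$ is satisfiable. As EXPTIME is closed under complement, part \textit{(ii)} follows.\qed

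\subsection{Proof of Theorem~\ref{thm:nfa}}\label{app:nfa}

\para{Step 1: comparisons with few letters.} Call a pair of words \emph{elementary} if it has the form $(\eta\,\theta(\tau),\eta\,\theta(\sigma))$, where $\tau\preceq\sigma$ and fewer than $m$ distinct letters occur in $\tau$ and $\sigma$ together. Let $\sqsubseteq$ be the least preorder on words that contains $\equiv$ and the elementary pairs. By Lemma~\ref{lem:subst}, $\sqsubseteq$ is contained in $\preceq$. Since $m\geq2$, we have $\eta\sqsubseteq\eta a$ for all $\eta$ and $a$.

\begin{lemma}\label{lem:detour}
$uc\not\sqsubseteq uxc$.
\end{lemma}
\begin{proof}
First we describe the record of $uxc$. The word $u$ traces a path through the prefixes of $u$. The word $x$ then traces a closed walk from $u$ through $2m$ lists of length $m+1$. These lists end in $ba_1,\ a_1b,\ \dots,\ ba_m,\ a_mb$ respectively, so they are distinct. The closed walk is therefore a simple cycle, and it meets the path only in $u$. The final edge $(u,c)$ leads to a new vertex. It follows that the words $w$ with $uc\preceq w\preceq uxc$ are exactly the words $ux^jc$ with $j\geq0$.

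Suppose that $uc\sqsubseteq uxc$. All words in a chain witnessing this have the form $ux^jc$. Consider the first step of the chain that leaves $uc$. It changes the record, so it is an elementary pair:
\[
\eta\,\theta(\tau)=uc,\qquad\eta\,\theta(\sigma)=ux^jc,\qquad j\geq1,\qquad\tau\preceq\sigma .
\]
We may assume that $\theta$ sends no letter of $\tau$ or $\sigma$ to $\eps$, since by Lemma~\ref{lem:subst} deleting such letters preserves $\tau\preceq\sigma$.

Neither of $uc$ and $ux^jc$ is a prefix of the other, so the same holds for $\tau$ and $\sigma$. Let $\rho$ be their longest common prefix, and let $d$ be the letter that follows it in $\tau$. The word $\eta\,\theta(\rho)$ is a common prefix of $uc$ and $ux^jc$, and hence a prefix of $u$. As $u$ repeats no letter, neither does $\rho$. So $(\rho,d)\in\rec(\tau)\subseteq\rec(\sigma)$, and $\sigma$ has a prefix $\rho'd$ with $\ell(\rho')=\rho$. The word $\rho'$ is at least as long as $\rho$, and it differs from $\rho$ by the choice of $\rho$. Thus $\rho'=\rho\mu$, where $\mu$ is non-empty and all its letters occur in $\rho$.

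By Lemma~\ref{lem:subst}, $\ell(\eta\,\theta(\rho\mu))=\ell(\eta\,\theta(\rho))$. So $\theta(\mu)$ traces a non-empty closed walk within $\rec(uxc)$, starting at a prefix of $u$. That prefix must be $u$ itself, and $\theta(\mu)=x^i$ for some $i\geq1$.

For each letter $d'$ of $\mu$, the word $\theta(d')$ is now a contiguous segment both of $u$ and of $x^i$. A segment of $u$ that contains two of $a_1,\dots,a_m$ contains two of them side by side, and this never happens in $x^i$. So $\theta(d')$ contains at most one of $a_1,\dots,a_m$. Since $x^i$ contains them all, $\mu$ has at least $m$ distinct letters. This contradicts the definition of an elementary pair.
\end{proof}

\para{Step 2: a structure that separates.} Let $T:=\{0,1\}$. For any word $\sigma$, let $\approx_\sigma$ be the identity if $uc\sqsubseteq\sigma$, and total otherwise. Then $\approx_\eps$ is total, and $\tau\sqsubseteq\sigma$ implies ${\approx_\sigma}\subseteq{\approx_\tau}$. Define stages, invariant interpretations and truth as in Definition~\ref{def:info}. Although \eqref{eq:mon} fails, equivalent words still have the same relation, so truth sets are invariant. Since $\eta\sqsubseteq\eta a$, we also have, for every word $\rho$,
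\begin{equation}\label{eq:iterate}
(\eta,S,t)\models[\rho]\psi\quad\text{iff}\quad(\eta\rho,\,S\cap T_{\eta\rho}(t),\,t)\models\psi .
\end{equation}
Let $\Lambda$ be the set of schemata $\varphi$ such that $\theta(\varphi)$ is true at every stage, for every word substitution $\theta$ and every invariant interpretation.

\emph{$\Lambda$ is closed under the usual rules.} For modus ponens, necessitation and replacement, this holds because truth is required at all stages. For substitution of words, compose the substitutions. For substitution of $\psi$ for $p$, reinterpret $p$ by the truth set of $\theta(\psi)$, which is invariant.

\emph{$\Lambda$ contains the instances of \ax{ID}.} This follows from \eqref{eq:iterate}, Lemma~\ref{lem:subst} and invariance.

\emph{$\Lambda$ contains every law $\varphi$ with fewer than $m$ experiment letters.} Fix $\theta$, an interpretation $I$ and a stage $(\eta,S,t)$. We define an information model over the letters of $\varphi$. Its set of states is $S$, and its relation for $\sigma$ is the restriction of $\approx_{\eta\theta(\sigma)}$ to $S$. The letter $p$ is true at $(\sigma,S',t')$ iff $(\eta\,\theta(\sigma),S',t')\in I(p)$. The relation for $\eps$ is total, since $S\subseteq T_\eta(t)$. Condition \eqref{eq:mon} holds because the pairs concerned are elementary, and invariance holds by Lemma~\ref{lem:subst}. By induction and \eqref{eq:iterate}, a schema $\psi$ is true at $(\sigma,S',t')$ in this model iff $\theta(\psi)$ is true at $(\eta\,\theta(\sigma),S',t')$ in our structure. By Theorem~\ref{thm:rep}, $\varphi$ is true at the initial stage $(\eps,S,t)$. So $\theta(\varphi)$ is true at $(\eta,S,t)$.

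\emph{$\Lambda$ does not contain $\lambda_m$.} Make $p$ and $q$ true exactly at the stages with last entry $0$. The relation $\approx_{uc}$ is the identity, while $\approx_{uxc}$ is total by Lemma~\ref{lem:detour}. So at $(\eps,T,0)$ both $K([uc]p\rightarrow[uxc]q)$ and $[uc]Kp$ are true, and $[uxc]Kq$ is false.

Hence $\lambda_m$ is not derivable. The last claim of the theorem follows, since a finite set of laws uses fewer than $m$ experiment letters for some $m$.\qed

\subsection{Proof of Theorem~\ref{thm:variants}}\label{app:variants}

For \textit{(i)}, redefine $\rec(\sigma):=\emptyset$ for all $\sigma$. For \textit{(ii)}, use the record given in the statement. In both cases $\rec(\eps)=\emptyset$, we have $\sigma\preceq\sigma a$, the relation $\tau\equiv\sigma$ implies $\tau a\equiv\sigma a$, and records are computable in polynomial time. Apart from the equivalence of \textit{(i)} and \textit{(ii)} in Theorem~\ref{thm:rep}, these are the only facts about records used in Corollary~\ref{cor:three}, in Appendix~\ref{app:complete}, and in the reduction and upper bound of Appendix~\ref{app:exptime}. We check that equivalence in each case, and then the remaining claims.

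\para{Thought experiments.} Now all relations $\approx_\sigma$ of an information model are total, and $\tau\equiv\sigma$ means $\ell(\tau)=\ell(\sigma)$. The first construction of Appendix~\ref{app:rep} produces such a model, because there is nothing to read. In the second, take the hidden states to be the states themselves. Omit the pages, the probes and the last group of conjuncts of $\delta_{\sigma,S,t}$. Let $L$ be constantly $0$ and unobserved, and put $f(a):=\kappa_a$. Facts (a) and (c) and Step~3 hold as before.

So Table~\ref{tab:axioms} is complete with the new side conditions. The two schemata of the theorem are valid in the new information models, and they yield \ax{ID} and \ax{TR}, as follows. Substituting words for $b$ in $[aba]p\leftrightarrow[ba]p$ allows any non-final occurrence of a letter to be deleted. This gives $[\sigma]\varphi\leftrightarrow[\ell(\sigma)]\varphi$, and hence \ax{ID}. If $K$ commutes with all experiments, \ax{TR} follows from the normality of $K$.

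For the upper bound, remove announcements as in Appendix~\ref{app:exptime}. On types, each $\approx_\sigma$ now means agreement on all pairs $(\tau,K\chi)$. So any member of a saturated set, together with one witness for each such pair that it lacks, is again a saturated set. It has at most $|\Sigma|+1$ members, and can be guessed and checked in polynomial time. For the lower bound, a purely propositional schema is a law of thought experiments iff it is a tautology.

\para{Single interventions.} In the first construction of Appendix~\ref{app:rep}, the one reading produced by $f(a)$ after $f(\rho)$ depends only on the initial valuation and on $\ell(\rho a)$. This gives \eqref{eq:mon} for the new records. In the second, let $E$ be the set of non-empty lists over $\Omega$, omit the probes, and put $f(a):=\kappa_a$. Replace $L$ by observables $L_1,\dots,L_N$, where $L_j$ takes the value of $D_{s,j}$ if the $C$'s code a non-empty list $s$, and is $0$ otherwise. Let $\langle\sigma,\omega\rangle$ give the $L_j$ these values. For $\sigma\neq\eps$ they display the page at $\ell(\sigma)\in\rec(\sigma)$, so they are constant in $\mathcal M(\sigma,S,\omega)$. Lemma~\ref{lem:shares}, facts (a)--(c) and Step~3 hold as before.

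Finally, the lower bound of Appendix~\ref{app:exptime} needs non-empty words $\tau\preceq\sigma$ to begin with the same letter. This is still so, because the first letter of a word is the only list of length one in its record.\qed

\end{document}
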